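# Linear Universality of Oriented Covariance Scattering Transforms for Almost Every Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance Scattering Transforms (CSTs) alternate a fixed bank of covariance wavelets with a pointwise modulus and leave all learning to a linear readout. We determine which functions this readout can approximate, for diffusion wavelets on the normalized covariance. We first orient the features by flipping their signs so that the leading principal component is positive. For almost every positive definite covariance, and any number of scales above an explicit threshold, linear readouts of unbounded depth are then dense in the continuous, even, positively homogeneous functions. This is the largest class that the modulus permits, and it is reached even when every scattering vector is replaced by its mean. With any number $J\ge2$ of scales, density holds on an explicit cone that approaches a half-space doubly exponentially fast in $J$. With a constant feature appended and enough scales, the expected coefficients determine every integrable distribution, and ridge regression is consistent under fourth moments. Density can fail with two scales, with the reversed covariance operator and, for general filterbanks, without orientation. The density theorems give no approximation rate.

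## 1 Introduction

The covariance matrix can be estimated without labels, which makes it a natural basis for data representations when labels are scarce. Principal Component Analysis (PCA) uses it to build linear features (Jolliffe 2002). CoVariance Neural Networks (VNNs) use it as a graph and build nonlinear features, at the price of training their filters (Sihag et al. 2022). Cavallo et al. (2025) introduced Covariance Scattering Transforms (CSTs) to obtain the expressivity of VNNs without that training. They feed the output of a fixed wavelet cascade to a ridge regressor. Their theory concerns equivariance and stability, while expressivity is supported by experiments. They also leave open how to aggregate the scattering vectors without losing information.

This raises the question of what is lost when only the last linear layer is trained. Standard universality theorems do not answer it, because they choose or randomly draw new weights for every neuron. A CST reuses the same few commuting matrices at every layer. Its coefficients are piecewise linear, so their span is not an algebra, and each modulus discards signs.

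We show that, after a simple sign normalization and at unbounded depth, a generic CST loses nothing beyond the symmetries of the modulus. Our contributions are the following.

- For almost every oriented covariance and sufficiently many diffusion scales, linear readouts of the mean-aggregated CST are dense in the continuous, even, homogeneous functions (Theorem 3, the main result). Mean aggregation therefore does not reduce the closed span of the coefficients of positive order.
- For generic filterbanks with positive responses, one of which peaks at a positive leading component, we give a necessary and sufficient condition for density on a cone (Theorem 1). Two diffusion wavelets already meet it (Theorem 2).
- With a constant feature appended and enough scales, a single CST built from finitely many unlabeled samples approximates all continuous functions on compact sets, characterizes distributions and makes ridge regression consistent (Corollary 1). On the cone, $n$ random samples are interpolated at depth $n^{2+\varepsilon}$ (Proposition 2).
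- We give three settings in which density fails (Proposition 3).

## 2 Background

Let $N\ge2$. Let $C\in\mathbb R^{N\times N}$ be positive definite, with eigenvalues $w_1\ge\dots\ge w_N$ and orthonormal eigenvectors $v_1,\dots,v_N$. It may be a true or a sample covariance. We write $v_{ki}$ for the $i$-th entry of $v_k$, and read inequalities between vectors entrywise. A *sign matrix* is a diagonal matrix with entries $\pm1$. "Almost every" refers to Lebesgue measure on the positive definite matrices.

**Covariance wavelets.** The normalized operator $\mathbf T=\gamma C/w_1$ has eigenvalues $\lambda_k=\gamma w_k/w_1$. A filterbank consists of matrices $H_j=h_j(\mathbf T)$, $j=0,\dots,J-1$. The diffusion wavelets of Cavallo et al. (2025) are
$$h_0(\lambda)=1-\lambda,\qquad h_j(\lambda)=\lambda^{2^{j-1}}-\lambda^{2^j}\quad(1\le j\le J-1),\qquad \gamma=2^{-1/2^{J-2}},$$
with $J\ge2$. This value of $\gamma$ puts the peak of $h_{J-1}$ at $\lambda_1$. Unless stated otherwise, we use this operator $\mathbf T$.

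**Scattering coefficients.** We consider the nonlinearities
$$\rho(t)=t+c\max(-t,0),\qquad 0<c\le2,$$
for a fixed $c$. The modulus is $c=2$, the ReLU is $c=1$, and leaky ReLUs have $c<1$. For a path $p=(j_1,\dots,j_\ell)$ of order $\ell\ge1$, the scattering vector and its mean are
$$x_p=\rho(H_{j_\ell}\cdots\rho(H_{j_2}\rho(H_{j_1}x))),\qquad \phi_p(x)=\tfrac1N\mathbf 1^\top x_p .$$
A *readout* is a finite linear combination of the $\phi_p$. Its order is the largest order that it uses. Every readout is also a linear function of the unaggregated vectors $x_p$, so our density results hold without aggregation too.

**Problem statement.** Call $f$ *homogeneous* if $f(tx)=tf(x)$ for $t\ge0$. We measure such functions by their supremum over the unit vectors of their domain. Readouts are continuous and homogeneous, and for the modulus they are even. We ask whether these are the only restrictions on their limits, when $C$ and the filterbank are fixed and only the depth grows.

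## 3 Method

### Orientation

The sign of each feature is a convention, but the CST depends on it from the second layer onward. We call $C$ *oriented* if $w_1$ is simple and $v_1$ can be taken with all entries positive. We then write $v_{\min}=\min_i v_{1i}$. Covariances with positive entries are oriented, by the Perron–Frobenius theorem.

Almost every covariance can be oriented. We set $D=\operatorname{diag}(\operatorname{sign}v_1)$ and replace $(C,x)$ by $(DCD,Dx)$. This step uses no labels, and it preserves null sets of covariances and the class of even homogeneous functions. It is our only change to the architecture.

### Gains and the Linear Cone

For a filterbank with positive responses, define the *gains*
$$g_{jk}=h_j(\lambda_k)/h_j(\lambda_1).$$
Suppose that one wavelet has $g_{jk}<1$ for all $k\ge2$. Let $A$ be this wavelet divided by its response at $\lambda_1$, and let $a_k$ be its gains. For diffusion wavelets, $A=4H_{J-1}$. Define
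$$\mathcal K=\{x:\ A^mx\ge0\text{ for all }m\ge1\}.$$
This is the cone on which iterating $A$ never activates the nonlinearity. For oriented $C$ it contains a neighborhood of $v_1$. If $A$ has nonnegative entries, it contains the whole nonnegative orthant.

## 4 Theoretical Analysis

We first study density on $\mathcal K$, and then use the first layer to pass to all of $\mathbb R^N$. Proofs are in the Appendix.

### Universality on a Cone

**Assumption 1.** The covariance is oriented and all responses $h_j(\lambda_k)$ are positive. One wavelet has gains $a_2,\dots,a_N$ that are distinct and smaller than $1$.

**Assumption 2.** For each $k\ge2$, the ratios $v_{ki}/v_{1i}$, $i=1,\dots,N$, are distinct and nonzero, and $\mathbf 1^\top v_k\ne0$. If $N\ge3$, also $c(v_{1i}^2+v_{ki}^2)\neq1$ for all $i$.

**Assumption 3.** Whenever $g_{jk}>1$, the number $\theta=\log g_{jk}/\log(1/a_k)$ is irrational, and the numbers $\theta\log(1/a_l)-\log g_{jl}$, $l\notin\{1,k\}$, are linearly independent over $\mathbb Q$.

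Assumption 1 is the structural one. Assumption 2 puts the eigenvectors in general position, and Assumption 3 excludes resonances between the gains.

**Theorem 1.** *Under Assumptions 1–3, readouts are dense in the continuous homogeneous functions on $\mathcal K$ if and only if, for every $k\ge2$, some wavelet has $g_{jk}>1$.*

The condition asks that each principal component be amplified, relative to the first, by some wavelet. One wavelet may do this for all components, so the size of the bank need not grow with $N$.

The proof alternates contraction toward $v_1$ with expansion away from it. Because $\theta$ is irrational, such paths rescale one principal component by any prescribed factor while the others decay. This moves a kink of $\rho$ across the data and produces all functions of two principal components. The kink also mixes the remaining components into these two. They enter at different exponential rates, which lets us separate their monomials one at a time.

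**Theorem 2.** *For almost every oriented covariance and every $J\ge2$, readouts of the diffusion CST are dense in the continuous homogeneous functions on $\mathcal K$. The paths with entries in $\{0,J-1\}$ suffice. Moreover,*
$$\mathcal K\supseteq\{x:\langle v_1,x\rangle\ge\delta_J\|x\|\},\qquad \delta_J=\frac{2}{v_{\min}}\Big(\frac{w_2}{w_1}\Big)^{2^{J-2}}.$$

For the modulus, even targets are therefore approximated everywhere outside the region $|\langle v_1,x\rangle|<\delta_J\|x\|$. For example, $J=7$, $w_2/w_1\le1/2$ and $v_{\min}\ge0.05$ give $\delta_J<10^{-8}$.

The result is compatible with the energy-based pruning of Cavallo et al. (2025). For $y\ge0$ we have $\|H_0y\|\ge(1-\gamma)\|y\|$ and $\|H_{J-1}y\|\ge v_{\min}\|y\|/4$. Hence, for the modulus and nonzero nonnegative inputs, a threshold below both constants removes none of the paths that we use.

### Universality on the Whole Space

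We now take $\rho$ to be the modulus and remove the excluded region. Define
$$\sigma=\min_{k<N}\Big(1-\frac{w_{k+1}}{w_k}\Big),\qquad \omega=\min_{k<N}\ \min_{D\ne\pm I}|\langle v_N,Dv_k\rangle|,$$
where $D$ ranges over sign matrices. Both numbers are positive for almost every covariance. Set
$$J_0(C)=N+4+\log_2\frac{N}{\omega\sigma^2}.$$

**Proposition 1.** *Let $\sigma,\omega>0$ and $J\ge J_0(C)$, and use diffusion wavelets. Every continuous, even, homogeneous $f$ on $\mathbb R^N$ can be written as*
$$f(x)=\sum_{j=0}^{J-1}f_j(|H_jx|),$$
*where the $f_j$ are continuous and homogeneous on the nonnegative orthant.*

Injectivity of $x\mapsto(|H_jx|)_j$ up to sign would only give a joint function of all branches. A linear readout never combines two branches nonlinearly, so we need this additive form. The deeper layers then approximate each $f_j$.

**Theorem 3.** *For almost every oriented covariance and every $J\ge J_0(C)$, the closure of the readouts of the modulus diffusion CST is exactly the space of continuous, even, homogeneous functions on $\mathbb R^N$.*

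In particular, every trained VNN with modulus activations, no biases and a linear output is a limit of readouts of this one untrained transform. The unaggregated vectors $x_p$ are also even and homogeneous, so their entries have the same closed span as their means. This answers the aggregation question of Cavallo et al. (2025) at the level of approximation: depth recovers everything that the mean discards from these vectors.

### Learning with a Linear Readout

A constant feature removes the restriction to even homogeneous targets. For $x\in\mathbb R^{N-1}$, put $\tilde x=(x,1)$. From unlabeled samples $x_1,\dots,x_T$, form $\hat C=T^{-1}\sum_t\tilde x_t\tilde x_t^\top$. Orient it, and let $\phi_p(\tilde x)$ denote the coefficients of the resulting modulus diffusion CST.

**Corollary 1.** *Let the unlabeled samples be i.i.d. with a density, and let $T\ge N$. Almost surely, the following hold for every $J\ge J_0$, where $J_0$ is computed from the oriented matrix.*

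1. *Readouts approximate every continuous function of $x$ uniformly on compact sets.*
2. *The scattering moments $\mathbb E\,\phi_p(\tilde x)$ determine the law of $x$ among all laws with a finite first moment.*
3. *Let $(x,y)$ have any law with finite fourth moments. Given $n$ new i.i.d. labeled samples, minimize the mean squared error plus $\alpha_n\|\beta\|^2$ over readouts $\sum_p\beta_p\phi_p$ of order at most $L_n$. If $L_n\to\infty$, $\alpha_n\to0$ and $\alpha_n\sqrt n\to\infty$, the risk converges in probability to the Bayes risk.*

The number of unlabeled samples stays fixed, and $\hat C$ need not be accurate. For a finite dataset we can also bound the depth.

**Proposition 2.** *For almost every oriented covariance, every $J\ge2$ and every $\varepsilon>0$, the following holds for the diffusion CST. Let $x_1,\dots,x_n$ be i.i.d. in $\mathcal K\setminus\{0\}$, and let $x_1/\langle v_1,x_1\rangle$ have a bounded density in the hyperplane $\langle v_1,\cdot\rangle=1$. With probability tending to one as $n\to\infty$, there are $n$ coefficients of order at most $n^{2+\varepsilon}$ whose linear combinations fit every labeling exactly.*

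### Limits of Universality

Cavallo et al. (2025) also consider the reversed operator $\gamma(I-C/w_1)$. The next result treats it, and shows why we need many scales and an orientation.

**Proposition 3.** *Let $\rho$ be the modulus. The following hold with or without aggregation.*

1. *Let $C$ have positive entries, and use diffusion wavelets on the reversed operator, with any $J$. Every readout is affine on each ray $\{x+sv_1:s\ge0\}$ with $x\ge0$. So density fails on the nonnegative orthant.*
2. *Let $N\ge4$ and use diffusion wavelets with $J=2$. On a nonempty open set of oriented covariances, readouts are not dense in the continuous, even, homogeneous functions on $\mathbb R^N$.*
3. *For almost every covariance with no eigenvector of constant sign, consider $N$ filters, each sufficiently close to the projection onto a different eigenvector. There is a nonempty open cone on which all readouts are linear.*

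The filters in item 3 can have positive responses and satisfy the gain condition of Theorem 1. For such banks, flipping the signs of some features can turn a transform that is locally linear at every depth into one that is universal on $\mathcal K$.

## 5 Related Works

**Covariance-based learning.** VNNs and their theory, which centers on stability and transferability, are surveyed by Sihag et al. (2026). We use the architecture of Cavallo et al. (2025) but none of their stability results. Our proof depends on two of their design choices: the leading eigenvalue is placed at a wavelet peak, and the filter $h_0$ is propagated. The wavelets of graph diffusion scattering (Gama, Ribeiro, and Bruna 2019) annihilate the leading eigenvector, so our density theorems do not apply to them.

**Expressivity of scattering.** Scattering was introduced by Mallat (2012). Injectivity has been studied through phase retrieval (Balan, Casazza, and Edidin 2006) and through modified nonlinearities (Xu et al. 2024), but it does not imply that a linear readout suffices. The closest work is that of Häberle and Bölcskei (2026). They express the separation capacity of a scattering network through the dimension of the span of its features, and study how the architecture affects it. Mallat and Waldspurger (2013) use expected scattering to represent distributions, and Perlmutter, He, and Hirn (2019) show which features of Poisson processes its low orders capture. We know of no earlier density theorem for the linear span of a modulus scattering transform with a fixed finite filterbank.

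**Universal feature maps.** Random features (Rahimi and Recht 2008) and reservoirs (Grigoryeva and Ortega 2018) reach universality by enlarging or choosing their weight matrices. Signatures are universal and characterize laws because their span is an algebra (Chevyrev and Oberhauser 2022). Several of our tools are classical. The use of annihilating measures follows Cybenko (1989). Moving a hyperplane to the edge of the support is the idea behind support theorems for the Radon transform (Helgason 1999). The iteration in Proposition 1 comes from superposition theory (Kolmogorov 1957; Sternfeld 1985). The step from density to consistency is standard (Steinwart and Christmann 2008).

## 6 Conclusions

For almost every oriented covariance and enough diffusion scales, a linear readout of the mean-aggregated CST approximates every continuous function that has the symmetries of the modulus. Two wavelets suffice on an explicit cone.

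These results have limits. We bound the depth only for interpolation, and we do not bound the readout weights. The threshold $J_0$ exceeds $N$, so Theorem 2 is the relevant statement for small filterbanks. Structured families, such as exact correlation matrices, are null sets and must be checked against Assumptions 1–3. Filters that vanish on part of the spectrum, such as Hann wavelets, are not covered. The main open question is how fast the approximation error decays with depth.

## Appendix: Proofs

### Proof of Theorem 1

Divide each wavelet by its response at $\lambda_1$, which only rescales the coefficients. Write $F_H(x)=\rho(Hx)$, and call a composition of these maps a *cascade*. Put $z_k=\langle v_k,x\rangle$.

**Geometry.** Let $\Omega=\{x\in\mathcal K:z_1=1\}$. If $x\in\mathcal K$ is nonzero, then $Ax\ge0$ is nonzero, so $z_1=\langle v_1,Ax\rangle>0$. The invertible matrix $A$ maps $\Omega$ into the simplex $\{y\ge0:\langle v_1,y\rangle=1\}$, so $\Omega$ is compact. Continuous homogeneous functions on $\mathcal K$ are thus identified with $C(\Omega)$.

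For $k\ge2$ the vector $v_k$ has entries of both signs, so
$$I_k=\{s:v_1+sv_k\ge0\}=[s_k^-,s_k^+],\qquad s_k^-<0<s_k^+.$$
For $s$ in the interior of $I_k$, all entries of $v_1+sv_k$ are positive. For $s\in I_k$ and $m\ge1$,
$$A^m(v_1+sv_k)=(1-a_k^m)v_1+a_k^m(v_1+sv_k)\ge(1-a_k)v_1 .$$
Since $\|A^m\|\le1$, the closed segment $v_1+I_kv_k$ lies in the interior of $\mathcal K$.

**Necessity.** Suppose that $g_{jk}\le1$ for some $k\ge2$ and all $j$. Then every layer maps this segment linearly into itself. All readouts are affine on it and cannot approximate $|z_k|$.

From now on we assume the gain condition.

**Ordering the components.** The order of $v_2,\dots,v_N$ plays no role, so we relabel them. Take a wavelet with a gain above $1$, and give the label $2$ to the index $l$ that maximizes $\log g_{jl}/\log(1/a_l)$. Repeat among the remaining indices. For each $k\ge2$ this gives a wavelet $B$, depending on $k$, whose gains $b_l$ satisfy
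$$b_k>1,\qquad \theta=\frac{\log b_k}{\log(1/a_k)}\notin\mathbb Q,\qquad \kappa_l=\theta\log(1/a_l)-\log b_l>0\quad(l>k).\tag{1}$$
The $\kappa_l$ are nonnegative by maximality. They are rationally independent by Assumption 3, hence nonzero.

**Lemma 1.** *On $\mathcal K$, every linear function is a readout of order at most $N$.*

*Proof.* Applying $F_A$ $m$ times and summing the entries gives $\sum_k a_k^m(\mathbf 1^\top v_k)z_k$, where $a_1=1$. The $a_k$ are distinct and positive, and $\mathbf 1^\top v_k\neq0$. The Vandermonde system for $m=1,\dots,N$ therefore yields every $z_k$. ∎

**Invisible measures.** Call a finite signed Borel measure $\mu$ on $\Omega$ *invisible* if $\int\phi_p\,d\mu=0$ for all paths $p$. By the Hahn–Banach and Riesz theorems, it suffices to prove that invisible measures vanish. By Lemma 1, they have zero mass and zero mean.

Let $G$ be a cascade that maps $\operatorname{supp}\mu$ into $\mathcal K\setminus\{0\}$. Let $G_\#\mu$ be the image of the measure $\langle v_1,Gx\rangle\,d\mu(x)$ under $x\mapsto Gx/\langle v_1,Gx\rangle$. Then $\int f\,dG_\#\mu=\int f(Gx)\,d\mu$ for homogeneous $f$. Each $\phi_p\circ G$ is again a coefficient, so $G_\#\mu$ is invisible whenever $\mu$ is. In that case
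$$\int Gx\,d\mu(x)=0.\tag{2}$$

**Lemma 2.** *Fix $k\ge2$. Let $Z\subset\Omega$ be compact, with $z_l=0$ on $Z$ for $2\le l<k$. Let $t>0$ be such that $tz_k/b_k$ lies in the interior of $I_k$ on $Z$. There is an infinite set of integers $q$, with associated integers $m=m(q)$, such that the cascade $G_q=F_B^qF_A^m$ equals $\rho\circ L_q$ on $Z$, where*
$$L_qx=B^qA^mx=v_1+t_qz_kv_k+\sum_{l>k}\epsilon_{q,l}z_lv_l,\qquad t_q\to t,\qquad \epsilon_{q,l}=e^{-q\kappa_l+O(1)}.$$

*Proof.* Since $\theta$ is positive and irrational, we can choose $q,m\to\infty$ with $m-q\theta\to\log t/\log a_k$. Then $t_q=a_k^mb_k^q=a_k^{m-q\theta}\to t$, and $\epsilon_{q,l}=a_l^mb_l^q$ has the stated form.

The first $m$ layers are linear on $\mathcal K$. For $1\le q'<q$, the coefficient of $v_k$ in $B^{q'}A^mx$ lies between $0$ and $t_qz_k/b_k$. For large $q$ it therefore stays in a fixed compact subset of the interior of $I_k$. The coefficient of $v_l$, $l>k$, is at most $\max(a_l^m,\epsilon_{q,l})|z_l|$ in absolute value, which tends to zero uniformly. So all these vectors are positive for large $q$, and only the last nonlinearity can act. ∎

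**First contact.** We use the following setup three times. Let $\mu$ be a measure on $\Omega$, and let $k\ge2$ be the smallest index such that $z_k$ is not identically zero on its support. Write $I_k=[s^-,s^+]$. Let $t_*$ be the largest $t$ with $tz_k\in I_k$ on the support. Replacing $v_k$ by $-v_k$ if needed, we have
$$t_*\bar z=s^+,\qquad\text{where }\bar z=\max_{\operatorname{supp}\mu}z_k>0.$$
By Assumption 2, exactly one entry $i$ of $y^+=v_1+s^+v_k$ vanishes, and $v_{ki}=-v_{1i}/s^+$.

Take $\eta>0$ so small that $1+2\eta<b_k$ and that $\rho(v_1+sv_k)$ lies in the interior of $\mathcal K$ for all $s\in(1+2\eta)I_k$. For every $t\in(t_*,(1+\eta)t_*]$, Lemma 2 applies to $Z=\operatorname{supp}\mu$. For large $q$, the cascade $G_q$ maps $Z$ into the interior of $\mathcal K$.

**Lemma 3.** *If $\mu$ is invisible, then $\int\psi(z_2)\,d\mu=0$ for every continuous $\psi$.*

*Proof.* Apply Lemma 2 with $k=2$, $Z=\Omega$ and a small $t_0$. The cascades converge uniformly to $x\mapsto v_1+t_0z_2v_2$. The image $\mu'$ of $\mu$ under this map is therefore invisible, and it lives on the segment $v_1+I_2v_2$. It suffices to show that $\mu'=0$.

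Suppose not. Since $\mu'$ has zero mass, it is not supported at $v_1$, so the first contact setup applies to it with $k=2$. Take the $i$-th entry of (2) and let $q\to\infty$. This gives
$$\int\rho\big(v_{1i}(1-tz_2/s^+)\big)\,d\mu'=0\qquad\text{for }t_*<t\le(1+\eta)t_*.$$
Subtracting the linear part of $\rho$, we get $\int\max(z_2-u,0)\,d\mu'=0$ for $\bar z/(1+\eta)\le u<\bar z$. The same holds trivially for $u\ge\bar z$. The second distributional derivative in $u$ shows that $\mu'$ vanishes on $\{z_2>\bar z/(1+\eta)\}$. This contradicts the definition of $\bar z$. ∎

For $N=2$ this proves the theorem. Assume now that $N\ge3$.

**Lemma 4.** *Every invisible measure is supported in $\{z_2=0\}$.*

*Proof.* Otherwise, take the first contact setup for an invisible $\mu$ with $k=2$.

*Step 1: the fold.* Write $y=v_1+sv_2+e$ with $e\perp v_1,v_2$, and let $\xi$ be the $i$-th entry of $e$. Then $y_i=v_{1i}+sv_{2i}+\xi$. Define
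$$M(s,\xi)=1-cv_{1i}y_i,\qquad \zeta(s,\xi)=\frac{s-cv_{2i}y_i}{M(s,\xi)}.$$
If $y_i$ is the only negative entry of $y$, then $\langle v_1,\rho(y)\rangle=M$ and $\langle v_2,\rho(y)\rangle=M\zeta$. At $(s^+,0)$ we have $M=1$, $\zeta=s^+$ and
$$\partial_\xi\zeta=c(s^+v_{1i}-v_{2i})>0,\qquad \partial_s\zeta=1-c(v_{1i}^2+v_{2i}^2)\neq0 .$$
Shrink $\eta$ so that the following hold, where $s'=(1+2\eta)s^+$.

- For $s\in[s^+,s']$, all entries of $v_1+sv_2$ other than the $i$-th are positive. At $(s,0)$, both $M$ and $\zeta$ are positive and both partial derivatives of $\zeta$ are nonzero.
- For $s\in[(1+2\eta)s^-,s^-]$, we have $\langle v_2,\rho(v_1+sv_2)\rangle<0$.

Fix $t=(1+\eta)t_*$, and let $G_q$ be the corresponding cascades.

*Step 2: test functions.* Call $\psi\in C^\infty(\mathbb R)$ *admissible* if it vanishes on $(-\infty,0]$ and near $s^+$. For such $\psi$, put
$$\Psi(y)=\langle v_1,y\rangle\,\psi\big(\langle v_2,y\rangle/\langle v_1,y\rangle\big),\qquad \Theta(s,\xi)=M(s,\xi)\,\psi(\zeta(s,\xi))\,\mathbf 1_{s>s^+}.$$
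For $s\in(1+2\eta)I_2$ and all sufficiently small $e$, we claim that
$$\Psi(\rho(y))=\psi(s)\mathbf 1_{s\le s^+}+\Theta(s,\xi).\tag{3}$$
Choose $\delta>0$ small, depending on $\psi$. There are four cases.

- If $|s-s^+|\le\delta$, all terms vanish, because $\psi$ vanishes near $s^+$.
- If $s\le s^-/2$, all terms vanish, because the arguments of $\psi$ are negative.
- If $s^-/2\le s\le s^+-\delta$, then $\rho(y)=y$ and both sides equal $\psi(s)$.
- If $s\ge s^++\delta$, then $y_i$ is the only negative entry and Step 1 applies.

This proves (3). It also shows that, for small $\xi$, the function $\Theta$ is smooth and vanishes for $s\le s^++\delta$.

Lemma 3 applied to $(G_q)_\#\mu$ gives $\int\Psi(G_qx)\,d\mu=0$. The first term on the right of (3) is a continuous function of $s=t_qz_2$, so it also integrates to zero by Lemma 3. Hence, for large $q$,
$$\int\Theta(t_qz_2,\xi_q)\,d\mu=0,\qquad \xi_q=\sum_{l\ge3}\epsilon_{q,l}v_{li}z_l.\tag{4}$$

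*Step 3: separating the monomials.* For a multi-index $\beta=(\beta_3,\dots,\beta_N)$, write $z^\beta=\prod_l z_l^{\beta_l}$ and $v^\beta=\prod_l v_{li}^{\beta_l}$, and define $\epsilon_q^\beta$ likewise. Let $\nu_\beta$ be the image under $z_2$ of the measure $z^\beta\,d\mu$ restricted to $\{z_2>s^+/t\}$.

Since $s^+/t<\bar z$, the restriction of $\mu$ to this set is nonzero. Polynomials are dense in $C(\Omega)$, so some $\nu_\beta$ is nonzero. Among these multi-indices, let $\alpha$ minimize $\kappa\cdot\beta$. The minimizer exists because the $\kappa_l$ are positive. It is unique because they are rationally independent, and it does not depend on $\psi$.

Put $\Theta_d(s)=\partial_\xi^d\Theta(s,0)$ and $\kappa_{\min}=\min_l\kappa_l$. Choose $R\ge|\alpha|$ with $(R+1)\kappa_{\min}>\kappa\cdot\alpha$. For large $q$, the functions $u\mapsto\Theta_d(t_qu)$ vanish for $u\le s^+/t$. Taylor's formula in (4) therefore gives
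$$0=\sum_{|\beta|\le R}\frac{\epsilon_q^\beta v^\beta}{\beta!}\int\Theta_{|\beta|}(t_qu)\,d\nu_\beta(u)+O\big(e^{-q(R+1)\kappa_{\min}}\big).$$
Divide by $\epsilon_q^\alpha$ and let $q\to\infty$. The remainder tends to zero. Each term with $\beta\ne\alpha$ either is zero or carries a factor $e^{-q\kappa\cdot(\beta-\alpha)+O(1)}\to0$. Since $v^\alpha\ne0$, we obtain
$$\int\Theta_{|\alpha|}(tu)\,d\nu_\alpha(u)=0\qquad\text{for every admissible }\psi.\tag{5}$$

*Step 4: choosing $\psi$.* Let $d=|\alpha|$. On $[s^+,s']$ we have
$$\Theta_d(s)=\sum_{r=0}^dc_r(s)\,\psi^{(r)}(\zeta(s,0)),$$
with smooth coefficients $c_r$ and $c_d=M(\partial_\xi\zeta)^d\ne0$. The map $s\mapsto\zeta(s,0)$ is a diffeomorphism onto a compact interval in $(0,\infty)$ that has $s^+$ as an endpoint.

Let $\chi$ be any smooth function on $[s^+,s']$ that vanishes near $s^+$. Then $\Theta_d=\chi$ is a nonsingular linear differential equation for $\psi$ on that interval. Its solution with zero initial data at $s^+$ vanishes near $s^+$ and extends to an admissible function. So (5) gives $\int\chi(tu)\,d\nu_\alpha(u)=0$ for all such $\chi$. The measure $\nu_\alpha$ is carried by the points with $tu\in(s^+,s')$. Hence $\nu_\alpha=0$, a contradiction. ∎

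**End of the proof.** Let $\mu\ne0$ be invisible. It has zero mass, so it is not supported at $v_1$, and the first contact setup applies. By Lemma 4, $k\ge3$. Choose $x^*\in\operatorname{supp}\mu$ with $z_k=\bar z$, and take $t=(1+\eta)t_*$.

Choose $r>0$ such that, on the ball of radius $r$ about $y^+$, all entries other than the $i$-th are positive. The map $\pi(y)=\rho(y)/\langle v_1,\rho(y)\rangle$ is continuous near the segment $v_1+I_kv_k$ and is the identity on it. So we can fix $\eta$ small and then $q$ large such that, with $Y=L_q(\operatorname{supp}\mu)$,
$$\|\pi(y)-y\|<r/4\ \text{ on }Y,\qquad L_qx^*\in W:=\{y\in Y:\|y-y^+\|<r/2,\ y_i<0\}.$$
On $Y$ we have $\langle v_1,y\rangle=1$ and $\langle v_2,y\rangle=0$. If $y\in Y$ lies in the ball, then $\rho(y)$ is obtained by adding $u=c\max(-y_i,0)$ to the $i$-th entry. Therefore
$$\langle v_2,\pi(y)\rangle=\frac{uv_{2i}}{1+uv_{1i}}.$$
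This number determines $u$, and it is nonzero on $W$.

Suppose that $y\in W$, $y'\in Y$ and $\pi(y)=\pi(y')$. Then $y'$ lies in the ball, so the two points have the same $u$, and hence $y=y'$. Thus, for every compact $E\subset L_q^{-1}W$,
$$\int_E\langle v_1,G_qx\rangle\,d\mu=\big((G_q)_\#\mu\big)\big(\pi(L_qE)\big)=0 .$$
The last equality is Lemma 4, since $\pi(L_qE)$ does not meet $\{z_2=0\}$. The weight $\langle v_1,G_qx\rangle$ is positive, so $\mu$ vanishes on $L_q^{-1}W$. This set is a relatively open neighborhood of $x^*$ in $\operatorname{supp}\mu$, a contradiction. ∎

### Proof of Theorem 2

We apply Theorem 1 to the bank $\{H_0,H_{J-1}\}$. Put $r_k=w_k/w_1$. The gains of $H_{J-1}$ and $H_0$ are $a(r_k)$ and $b(r_k)$, where
$$a(r)=r^{2^{J-2}}\big(2-r^{2^{J-2}}\big),\qquad b(r)=\frac{1-\gamma r}{1-\gamma}.$$
On $(0,1)$, the function $a$ increases from $0$ to $1$, and $b>1$. For an oriented covariance with simple spectrum, Assumption 1 and the gain condition therefore hold.

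In the coordinates $C=V\operatorname{diag}(w)V^\top$, Lebesgue measure has the same null sets as the product of Haar measure on $SO(N)$ and Lebesgue measure on the ordered eigenvalues. A nonzero real-analytic function on a connected manifold vanishes only on a null set. We use this fact for both factors.

*Eigenvectors.* Each condition in Assumption 2 says that a polynomial in at most two columns of $V$ is nonzero. Up to sign, these columns can be any orthonormal pair, so none of the polynomials vanishes identically. The same holds for $\langle v_k,Dv_l\rangle$ with $D\neq\pm I$. To see this, take unit vectors $u_\pm$ with $Du_\pm=\pm u_\pm$. Use the pair $(u_+\pm u_-)/\sqrt2$ if $k\ne l$, and $u_+$ if $k=l$. In particular, $\omega>0$ almost everywhere.

*Eigenvalues.* The function $\theta(r)=\log b(r)/\log(1/a(r))$ is analytic and positive, and it tends to $0$ as $r\to0$. It is thus nonconstant, and the preimage under it of a null set is null. So $\theta(r_k)$ is irrational almost everywhere.

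Next, consider a nontrivial integer combination of the numbers $\theta(r_k)\log(1/a(r_l))-\log b(r_l)$, $l\notin\{1,k\}$. It is analytic on $(0,1)^{N-1}$. It is unbounded as $r_l\to0$ for any $l$ that occurs in it, so it vanishes only on a null set. There are countably many combinations and values of $J$, so Assumption 3 holds almost everywhere for all $J$.

*The cone.* If $z_1\ge\delta_J\|x\|$, then every entry of $A^mx$ is at least $z_1v_{\min}-a(r_2)\|x\|\ge0$. ∎

### Proof of Proposition 1

Put $\Lambda=2(N+1)$, $\eta=\omega\sigma/2$, $d=2^{J-N-2}$ and $E=e^{d\sigma}$. The assumption $J\ge J_0$ means that $d\ge4N/(\omega\sigma^2)$. We have $2^{N+4}(N+1)\sqrt{2N}\le e^{3N}$ and $1/(\omega^2\sigma)<e^{N/(\omega\sigma)}$. Since $\omega,\sigma\le1$, it follows that
$$E>\frac{2^{N+4}(N+1)\sqrt{2N}}{\omega^2\sigma}.\tag{6}$$
For the $N+1$ scales $j\in\{0\}\cup\{J-N,\dots,J-1\}$, define the symmetric open cones
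$$O_j=\{x:\ \|H_j^{-1}DH_jx\|>\Lambda\|x\|\text{ for all sign matrices }D\ne\pm I\}.$$
A point of $O_j$ is much shorter than every other point, apart from its negative, that has the same value of $|H_jx|$.

**The cones cover the sphere.** Let $\|x\|=1$ and $D\ne\pm I$.

Suppose first that $x$ is within distance $\eta$ of $\pm v_N$. Since $\|H_0\|\le1$ and $1-\lambda_N\ge\sigma$, we have $|\langle v_1,DH_0x\rangle|\ge\sigma\omega-\eta=\eta$. Also $h_0(\lambda_1)=1-\gamma\le2^{2-J}$. Hence
$$\|H_0^{-1}DH_0x\|\ge2^{J-2}\eta\ge8N>\Lambda,$$
and $x\in O_0$.

Otherwise, $|z_l|\ge\eta/\sqrt{2N}$ for some $l<N$. For $J-N\le j\le J-1$, put $M_j=2^{j-1}$. Then $1/2\le\gamma^{M_j}\le1-2^{-N}$, so, with $r_l=w_l/w_1$,
$$2^{-N-1}r_l^{M_j}\le h_j(\lambda_l)\le r_l^{M_j}\qquad\text{for all }l.\tag{7}$$

Consider the lines $M\mapsto\log|z_l|+M\log r_l$ for the indices with $z_l\ne0$. Their slopes differ by at least $\sigma$, and their upper envelope has at most $N-1$ breakpoints. The $N$ intervals $(M_j-d,M_j+d)$ are disjoint, so one of them contains no breakpoint. Fix this $j$, write $M=M_j\ge d$, and let $k$ index the top line on that interval. Then
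$$|z_l|r_l^M\le|z_k|r_k^M/E\quad(l\ne k),\qquad |z_k|r_k^M\ge\frac{\eta}{\sqrt{2N}}\,r_{N-1}^M\ge\frac{\eta E}{\sqrt{2N}}\,r_N^M .$$
By (6), the last quantity exceeds $r_N^M$, so $k<N$. By (6) and (7),
$$H_jx=h_j(\lambda_k)z_k(v_k+e),\qquad \|e\|\le\sqrt N\,2^{N+1}/E\le\omega/2.$$
Therefore
$$\|H_j^{-1}DH_jx\|\ge\frac{|\langle v_N,DH_jx\rangle|}{h_j(\lambda_N)}\ge\frac\omega2\cdot2^{-N-1}\cdot\frac{\eta E}{\sqrt{2N}}>\Lambda,$$
and $x\in O_j$.

**Superposition.** Take an even continuous partition of unity $(\chi_j)$ on the sphere, subordinate to the $O_j$, and extend it to be constant on rays. Define
$$\tilde f_j(y)=\tfrac12\sum_D(\chi_jf)(H_j^{-1}Dy),$$
where the sum is over all sign matrices. These functions are continuous and homogeneous, and $\|\tilde f_j\|\le K\|f\|$ for a constant $K$ independent of $f$. With $x_D=H_j^{-1}DH_jx$, evenness gives
$$\tilde f_j(|H_jx|)=(\chi_jf)(x)+\tfrac12\sum_{D\ne\pm I}(\chi_jf)(x_D).$$
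At most one pair $\pm x_D$ lies in $O_j$, since two such pairs would each be longer than the other. For that pair, $\|x_D\|<\|x\|/\Lambda$. The last term is therefore at most $\|f\|\,\|x\|/\Lambda$ in absolute value.

Summing over the $N+1$ scales, the residual $f-\sum_j\tilde f_j(|H_j\cdot|)$ has norm at most $\|f\|/2$. It is again continuous, even and homogeneous. Iterating the construction and summing the geometric series gives the $f_j$. ∎

### Proof of Theorem 3

Taking for $D$ the sign matrix that flips one entry shows that $\omega\le2v_{\min}$. By (6),
$$\|A-v_1v_1^\top\|=a(r_2)\le2/E\le\omega^2/4\le v_{\min}^2 .$$
So $A$ has nonnegative entries, and $\mathcal K$ contains the nonnegative orthant.

Given $f$, take the $f_j$ of Proposition 1 and extend them to continuous homogeneous functions on $\mathcal K$. By Theorem 2, there are readouts $\varphi_j$ with $|f_j(y)-\varphi_j(y)|\le\varepsilon\|y\|$ for $y\ge0$. The function $\sum_j\varphi_j(|H_jx|)$ is a readout. Since $\|H_j\|\le1$, it differs from $f(x)$ by at most $J\varepsilon\|x\|$. The reverse inclusion holds because readouts are continuous, even and homogeneous. ∎

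### Proof of Corollary 1

The covariances excluded above, before or after orientation, form a null Borel set that is invariant under positive scaling. By Fubini's theorem, this set is also null within the slice $\{C_{NN}=1\}$.

The matrix $\hat C$ lies in this slice and is a diffeomorphic image of the sample mean and centered sample covariance of $x_1,\dots,x_T$. For Gaussian samples and $T\ge N$, this pair has a density, by the Wishart law. It then has a density for any absolutely continuous sample. So Theorem 3 applies almost surely.

Let $f$ be continuous with compact support in $\mathbb R^{N-1}$. The function $(x,u)\mapsto|u|f(x/u)$, extended by zero at $u=0$, is continuous, even and homogeneous. Hence, for each $\varepsilon>0$, some readout $\varphi$ satisfies
$$|\varphi(\tilde x)-f(x)|\le\varepsilon\sqrt{1+\|x\|^2}\qquad\text{for all }x.$$
This proves items 1 and 2. It also shows that readouts are dense in $L^2$ of any law with a finite second moment.

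For item 3, the responses are positive and telescope, so
$$\sum_jh_j(\lambda_k)^2\le\big(1-\lambda_N^{2^{J-1}}\big)^2<1.$$
The energy of the layers thus decays geometrically, and $\Phi(x)=(\phi_p(\tilde x))_p$ lies in $\ell^2$ with norm $O(\|\tilde x\|)$.

Let $\Sigma$ and $\hat\Sigma$ be the true and empirical second moment operators of $(\Phi(x),y)$. The fourth moment assumption gives $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2=O(1/n)$. So $\|\hat\Sigma-\Sigma\|\le\alpha_n$ with probability tending to one. On this event, the true and empirical risks satisfy $|R(\beta)-\hat R(\beta)|\le\alpha_n(1+\|\beta\|^2)$ for all $\beta$. For the ridge solution $\hat\beta$, any fixed readout $\beta$ and large $n$,
$$R(\hat\beta)\le\hat R(\hat\beta)+\alpha_n(1+\|\hat\beta\|^2)\le\hat R(\beta)+\alpha_n(1+\|\beta\|^2)\le R(\beta)+2\alpha_n(1+\|\beta\|^2).$$
By density in $L^2$, we can take $R(\beta)$ arbitrarily close to the Bayes risk. ∎

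### Proof of Proposition 2

We use the notation of (1) with $k=2$ and the bank $\{H_0,H_{J-1}\}$. For almost every $\theta$, the first $Q$ multiples of $\theta$ modulo $1$ have discrepancy $O(Q^{-1+\varepsilon'})$ for every $\varepsilon'>0$ (Kuipers and Niederreiter 1974, Ch. 2, §3). By the proof of Theorem 2, our $\theta$ has this property for almost every covariance.

Rescale the samples to lie in $\Omega$, and put $\Gamma(x)=\max(z_2/s_2^+,z_2/s_2^-)$. Thus $\Gamma(x)\le1$ exactly when $z_2\in I_2$. The variable $\Gamma(x_1)$ has a bounded density. Let $\delta=n^{-2-\varepsilon/4}$. With probability $1-O(n^2\delta)$, the numbers $0,\Gamma(x_1),\dots,\Gamma(x_n)$ are $\delta$-separated. Assume this, and put $\delta'=\delta/\max_\Omega\Gamma$.

Suppose that a nonzero measure $\mu$ on the samples annihilates all coefficients of order at most $n^{2+\varepsilon}$. Let $x^*$ be its atom with the largest $\Gamma$, and put $Q=\lceil n^{2+\varepsilon/2}\rceil$. For large $n$, the discrepancy bound gives $q\in[Q,2Q]$ and $m=q\theta+O(\log n)$ such that $t=a_2^mb_2^q$ satisfies
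$$1+\delta'/4\le t\,\Gamma(x^*)\le1+\delta'/2 .$$
Every other atom has $t\Gamma\le(1+\delta'/2)(1-\delta')\le1-\delta'/2$.

For $l\ge3$, the numbers $a_l^m$ and $a_l^mb_l^q$ are exponentially small in $Q$, and so negligible compared with $\delta'$. As in Lemma 2, the cascade $G=F_B^qF_A^m$ equals $\rho\circ L$ on the atoms, where $L=B^qA^m$, and it maps them into $\mathcal K$. The vector $Lx^*$ has a negative entry, while $Lx>0$ at the other atoms. So $G-L$ is nonzero at $x^*$ and zero at the other atoms.

By Lemma 1, the entries of $G-L$ agree on the atoms with readouts of order at most $m+q+N\le n^{2+\varepsilon}$. Hence $\mu(\{x^*\})=0$, a contradiction. The matrix of these coefficients on the samples therefore has rank $n$, and we select $n$ independent columns. ∎

### Proof of Proposition 3

*Item 1.* Here $H_0=(1-\gamma)I+\gamma C/w_1$ has nonnegative entries and fixes $v_1$, while $H_jv_1=0$ for $j\ge1$. On the orthant, a path made only of zeros is linear. On any other path, the first nonzero scale removes the term $sv_1$. The function $\|x\|$ is not affine on these rays unless $x$ is parallel to $v_1$, so it is not approximated.

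*Item 2.* Put $y=H_0x$. Then $H_1x$ is a multiple of $Cy$, so each coefficient is a function of $|y|$ or of $|Cy|$. The first kind is invariant under the reflections $R_1,R_2$ that flip $y_1,y_2$. The second kind is invariant under $R_3=I-2uu'^\top$, where $u$ and $u'$ are the third columns of $C^{-1}$ and $C$. Note that $u^\top u'=1$.

Consider the open set of covariances with positive entries for which
$$u_1u_1'>0,\qquad u_2u_2'>0,\qquad u_1u_1'+u_2u_2'<1.$$
It is nonempty. Start from the matrix with unit diagonal, a small $\tau>0$ in the other entries of the fourth row and column, and zeros elsewhere. It has $u_1'=u_2'=0$ and $u_1=u_2=\tau^2/(1-(N-1)\tau^2)>0$. Then replace its zero entries by a much smaller positive number.

On this set there is a positive definite block matrix $S=\operatorname{diag}(u_1'/u_1,\,u_2'/u_2,\,S')$ with $Su=u'$. The block $S'$ exists because the remaining parts of $u$ and $u'$ have a positive inner product. All three reflections preserve the ellipsoid $y^\top Sy=1$ and its rotation-invariant measure $d\varsigma$.

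Among the homogeneous polynomials of even degree $d$, those invariant under $R_1$ and $R_2$ make up a fraction $1/4+o(1)$ of the dimension as $d\to\infty$. Those invariant under $R_3$ make up a fraction $1/2+o(1)$. For large $d$, some such polynomial $P\ne0$ is therefore orthogonal in $L^2(d\varsigma)$ to both subspaces.

Averaging over either reflection group is an orthogonal projection that preserves these polynomials, so both averages of $P$ vanish. Hence $P\,d\varsigma$ annihilates every coefficient. It does not annihilate the even homogeneous function that equals $P$ on the ellipsoid.

*Item 3.* We have $|v_l|=Dv_l$ for a sign matrix $D\ne\pm I$. By the proof of Theorem 2, almost everywhere all entries of the eigenvectors are nonzero and $\langle v_k,|v_l|\rangle\ne0$ for all $k,l$.

Choose a narrow closed convex cone $\mathcal O_l$ around each $|v_l|$, on whose nonzero points no $\langle v_k,\cdot\rangle$ vanishes. Let $H$ be sufficiently close to $v_kv_k^\top$. On each $\mathcal O_l$, the direction of $Hx$ is then uniformly close to one of $\pm v_k$, so its sign pattern is constant. Thus $x\mapsto|Hx|$ is linear on $\mathcal O_l$ and maps it into $\mathcal O_k$. By induction on the order, every scattering vector is linear on each $\mathcal O_l$. ∎
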